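# Convergence of Balanced Multi-Task Learning from a Monotonicity Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimality-gap balancing trains a multi-task model along the shortest convex combination of the normalized task gradients. Liu et al. proved that this vector tends to zero and that accumulation points are Pareto stationary. Their proof combines a descent estimate, two Lipschitz estimates, and a contradiction built from infinitely many crossing intervals. We give a simpler proof based on one inequality along the update segment. At an intermediate point, the inequality shows that a task loss decreases. At the endpoint, it shows that a multiple of this loss minus the squared norm of the direction also decreases. The squared norm is therefore a difference of two bounded monotone sequences, and the theorem follows. The proof is self-contained and does not need square-summable step sizes.

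## 1 Introduction

Multi-task learning (MTL) fits several losses with one set of parameters, so every training step must merge several gradients into one direction. Liu et al. [8] choose the direction that maximizes the worst normalized improvement rate among the tasks. In their isotropic model, this is the point $z_t$ of least norm in the convex hull of the unit task gradients. The optimal rate is $h_t=\|z_t\|^2$.

Their convergence theorem [8, Proposition 2] states that $h_t\to0$ under diminishing step sizes $\eta_t$, and that accumulation points are Pareto stationary. The obstacle is that descent gives only $\sum_t\eta_th_t<\infty$, which allows $h_t$ to be large infinitely often. Liu et al. exclude this by bounding the motion of the normalized gradients, then the motion of their convex hull, and finally the cost of each passage of $h_t$ between two thresholds.

In this paper, we prove the theorem by monotonicity. For a suitable constant $c$, both
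$$
c\,l_1(\theta_t)\qquad\text{and}\qquad c\,l_1(\theta_t)-h_t
$$
are eventually nonincreasing, where $l_1$ is the first task loss and $\theta_t$ is the iterate. Both are bounded below, so their difference $h_t$ converges, and its limit can only be zero. The two monotonicity statements come from the same inequality, evaluated at two points.

Section 3 contains the complete proof. The appendices, which that proof does not use, recover the results of [8] on the inner problem and treat gradients that are not bounded away from zero.

## 2 Related Work

**Multi-Objective Descent.** Minimum-norm combinations of gradients go back to Mukai [9], Fliege and Svaiter [4], and Désidéri [3]. Gradient normalization is used by Hu et al. [6] and in the central descent direction of Oliveira and Takahashi [10], who obtain subsequential guarantees for an incremental method with vanishing steps. Hu, Ho, and Yu [5] treat many aggregation rules through an alignment condition, with steps chosen to ensure sufficient decrease. We follow the setting of [8], where the steps are prescribed and the conclusion concerns the whole sequence.

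**Convergence with Diminishing Steps.** The crossing argument in [8] is classical; see Bertsekas and Tsitsiklis [1]. It is often packaged as a lemma on real sequences, as in Li and Orabona [7]. Two earlier ideas are closest to our proof. For a single objective, Bottou, Curtis, and Nocedal [2, Corollary 4.12] dominate the increments of the expected squared gradient norm by a summable series, under additional smoothness. Svaiter [11, proof of Theorem 3.1] tests the optimal direction at one point in the subproblem at another point, in order to study its continuity. We observe that, for the normalized iteration, this test is the endpoint case of the descent inequality, and that its error is bounded by a constant times the decrease of the loss.

## 3 Method

### 3.1 Problem Setup

**Training Iteration.** Let $l_1,\dots,l_K:\mathbb R^m\to\mathbb R$ be the task losses. Write $g_{i,t}=\nabla l_i(\theta_t)$ and $\hat g_{i,t}=g_{i,t}/\|g_{i,t}\|$. The iteration analyzed in [8] is
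$$
\theta_{t+1}=\theta_t-\eta_tz_t,\qquad z_t=\operatorname*{arg\,min}_{z\in\operatorname{conv}\{\hat g_{1,t},\dots,\hat g_{K,t}\}}\|z\|^2. \tag{1}
$$
Put $h_t=\|z_t\|^2$. Since $z_t$ is a convex combination of unit vectors, $0\le h_t\le1$.

**Minimum-Norm Points.** If $z$ is the point of least norm in $\operatorname{conv}\{v_1,\dots,v_K\}$, then
$$
v_i^\top z\ge\|z\|^2\qquad\text{for all }i. \tag{2}
$$
This standard fact [12] holds because $\|z+\varepsilon(v_i-z)\|^2$ has nonnegative derivative at $\varepsilon=0$.

### 3.2 Convergence of the Training Iteration

The following is Proposition 2 of [8], with its hypothesis $\sum_t\eta_t^2<\infty$ weakened to $\eta_t\to0$. Our $\beta$ is the constant $\underline\beta$ of that paper.

**Proposition 1.** *Let each $l_i$ be continuously differentiable and bounded below. Let each $\nabla l_i$ be $L$-Lipschitz on a neighborhood of the closure of the iterates and of all update segments. Suppose that $\|g_{i,t}\|\ge2\beta>0$ for all $i,t$, and that*
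$$
\eta_t>0,\qquad \sum_t\eta_t=\infty,\qquad \eta_t\to0.
$$
*Then $\|z_t\|\to0$. Moreover, every accumulation point $\bar\theta$ of the iterates is Pareto stationary: there are weights $\bar\lambda_i\ge0$ with sum one such that*
$$
\sum_{i=1}^K\bar\lambda_i\frac{\nabla l_i(\bar\theta)}{\|\nabla l_i(\bar\theta)\|}=0.
$$

*Proof.* After discarding finitely many iterations, we may assume $L\eta_t\le\beta$. For $x$ on the segment $[\theta_t,\theta_{t+1}]$, we have $\|\nabla l_i(x)-g_{i,t}\|\le L\eta_t\|z_t\|$. Hence Eq. (2) and Cauchy–Schwarz give
$$
\nabla l_i(x)^\top z_t\ge\big(\|g_{i,t}\|-L\eta_t\big)h_t. \tag{3}
$$

First take $x$ from the mean value theorem for $l_1$. Then
$$
l_1(\theta_t)-l_1(\theta_{t+1})=\eta_t\nabla l_1(x)^\top z_t\ge\beta\eta_th_t. \tag{4}
$$

Next take $x=\theta_{t+1}$. Use $\|g_{i,t}\|\ge\|g_{i,t+1}\|-L\eta_t$ in Eq. (3) and divide by $\|g_{i,t+1}\|\ge2\beta$ to obtain $\hat g_{i,t+1}^\top z_t\ge(1-L\eta_t/\beta)h_t$. Since $z_{t+1}$ is a convex combination of the $\hat g_{i,t+1}$,
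$$
h_{t+1}+h_t\ge2z_{t+1}^\top z_t\ge2h_t-\frac{2L}{\beta}\eta_th_t. \tag{5}
$$

With $c=2L/\beta^2$, Eqs. (4) and (5) give
$$
h_t-h_{t+1}\le c\,\big(l_1(\theta_t)-l_1(\theta_{t+1})\big). \tag{6}
$$
Thus $c\,l_1(\theta_t)$ and $c\,l_1(\theta_t)-h_t$ are nonincreasing. Both are bounded below, so their difference $h_t$ converges. Its limit is zero, since otherwise Eq. (4) and $\sum_t\eta_t=\infty$ would force $l_1(\theta_t)\to-\infty$.

Finally, let $\bar\theta$ be an accumulation point. By continuity, $\|\nabla l_i(\bar\theta)\|\ge2\beta$, so the unit gradients $\bar g_i$ at $\bar\theta$ are defined. Applying the convex weights of $z_t$ to them gives
$$
\operatorname{dist}\big(0,\operatorname{conv}\{\bar g_1,\dots,\bar g_K\}\big)\le\|z_t\|+\max_i\|\bar g_i-\hat g_{i,t}\|.
$$
The right side tends to zero along iterates converging to $\bar\theta$. The hull is closed, so it contains $0$. □

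## 4 Analysis

### 4.1 Comparison with Prior Works

Table 1 compares the two proofs after their common starting point, Eq. (2).

Table 1: Steps in the two proofs. Equation numbers in the middle column refer to [8].

| Goal | Liu et al. [8] | Section 3.2 |
|---|---|---|
| Decrease a loss | Quadratic upper bound, Eqs. (43)–(44) | Eq. (3) at the mean value point |
| Compare $\hat g_{i,t}$ with $\hat g_{i,t+1}$ | Lipschitz estimate for normalization, Eq. (46) | Not needed |
| Compare $h_t$ with $h_{t+1}$ | Two-sided perturbation of the hull, Eq. (47) | Eq. (3) at the endpoint |
| Show $h_t\to0$ | Lower limit, then disjoint crossing intervals and a cost bound for each | Two monotone sequences |
| Pass to $\bar\theta$ | Further subsequence of the weights | Triangle inequality |

The main saving comes from the factor $h_t$ in the error term of Eq. (5). The bound used in [8] is $|h_{t+1}-h_t|\le C\eta_t$. Its right side is not summable, so oscillations must be excluded by a separate argument. Testing the change in the gradient against $z_t$ produces two factors of $\|z_t\|$, one from the step length and one from the inner product. The error then has the same form, $\eta_th_t$, as the guaranteed decrease of the loss.

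### 4.2 Ablations and Further Analysis

***i)* The step sizes and the losses.** The proof uses $\eta_t\to0$ only to ensure $L\eta_t\le\beta$ from some index $t_0$ onward. It therefore covers constant steps satisfying this bound. It also needs only one loss to be bounded below.

***ii)* A bound at each iterate.** Any task whose loss is bounded below can play the role of task 1. Summing Eq. (6) from $t\ge t_0$ to infinity gives, for each such task,
$$
\|z_t\|^2\le\frac{2L}{\beta^2}\Big(l_i(\theta_t)-\lim_{s\to\infty}l_i(\theta_s)\Big).
$$

***iii)* The gradient lower bound.** The conclusion $\|z_t\|\to0$ can fail without this hypothesis. For $K=1$ and $l_1(\theta)=\log(1+e^\theta)$, we have $\|z_t\|=1$ throughout. Pareto stationarity of accumulation points still holds under the step sizes of [8], as Appendix B shows.

## 5 Conclusion

The convergence theorem for optimality-gap balancing follows from one inequality on the update segment, the mean value theorem, and the convergence of bounded monotone sequences. The same argument allows more step-size schedules and bounds the squared norm of the direction by the loss decrease that remains along the trajectory.

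**Limitations and Future Directions.** Like the theorem of [8], our convergence results concern full gradients and an exact, unregularized inner problem. They do not guarantee that the parameters converge or have an accumulation point. Gram regularization and gradient noise can invalidate Eq. (3), so these settings need a further argument.

## Appendix

There are two supplementary sections:

- Section A recovers the closed-form solution and the termination of the active-set loop.
- Section B proves Pareto stationarity without the gradient lower bound.

## A The Closed-Form Solution and the Active-Set Loop

Fix unit task gradients $\hat g_i$ with Gram matrix $G$, and let $Q=G+\rho I$ with $\rho\ge0$. For $\alpha>0$, the isotropic improvement rates of [8] are $\widehat r_i(d)=2\alpha\hat g_i^\top d-\alpha^2\|d\|^2$. For a nonempty set $A$ of tasks whose principal submatrix $Q_A$ is invertible, define its *candidate* by
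$$
\tau=\frac1{\mathbf 1^\top Q_A^{-1}\mathbf 1},\qquad\lambda_A=\tau Q_A^{-1}\mathbf 1,\qquad\lambda_j=0\quad(j\notin A).
$$
Call the candidate *valid* if $\lambda_A\ge0$ and $(Q\lambda)_j\ge\tau$ for all $j\notin A$.

The loop of [8] starts from the set of all tasks and stops at a valid candidate. Otherwise it removes an index with negative weight or, if there is none, adds an index violating the second test. If the resulting set has been visited, it takes an unvisited nonempty set instead.

**Proposition 2.**

*(a) A candidate minimizes $\lambda^\top Q\lambda$ over the probability simplex if and only if it is valid. Every minimizer is the candidate of its support $A$, provided $Q_A$ is invertible.*

*(b) Let $\lambda$ be a minimizer for $\rho=0$, and put $z=\sum_i\lambda_i\hat g_i$. Then $d=z/\alpha$ is the unique maximizer of $\min_i\widehat r_i(d)$, and the optimal value is $\|z\|^2$.*

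*(c) For $\rho>0$, the loop in exact arithmetic returns the unique minimizer after at most $2^K-1$ candidate solves.*

*Proof.* (a) Condition (2) is also sufficient for a point $z$ of the hull to have least norm: it gives $\|v\|^2\ge2v^\top z-\|z\|^2\ge\|z\|^2$ for every $v$ in the hull. Since $Q$ is the Gram matrix of the vectors $(\hat g_i,\sqrt\rho\,e_i)$, a point $\lambda$ of the simplex is a minimizer exactly when
$$
(Q\lambda)_i\ge\lambda^\top Q\lambda\qquad\text{for all }i. \tag{7}
$$
A candidate has sum one and satisfies $Q_A\lambda_A=\tau\mathbf 1$ and $\lambda^\top Q\lambda=\tau$. This proves the first claim. For any minimizer, the $\lambda$-weighted average of Eq. (7) is an equality, so equality holds on its support. Solving these equations together with $\mathbf 1^\top\lambda=1$ gives the candidate.

(b) For every $d$,
$$
\min_i\widehat r_i(d)\le\sum_i\lambda_i\widehat r_i(d)=\|z\|^2-\|\alpha d-z\|^2.
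$$
By Eq. (2), $\widehat r_i(z/\alpha)\ge\|z\|^2$ for all $i$, which proves the claim.

(c) Since $Q$ is positive definite, every $Q_A$ is invertible and the minimizer is unique. By (a), its support has a valid candidate, so this set remains unvisited until the loop stops. Removing a negative weight never empties $A$, because the weights sum to one. The loop therefore visits distinct nonempty sets until it finds a valid candidate, and there are $2^K-1$ such sets. □

Part (a) is Wolfe's criterion [12], and part (c) is the counting argument of [8]. In part (b), completing the square replaces the Lagrangian and Slater's condition used in [8].

## B Convergence Without a Gradient Lower Bound

When gradients may become small, we use the usual unnormalized stationarity measure (see [5]):
$$
\omega(\theta)=\min_{\nu\ge0,\ \mathbf 1^\top\nu=1}\Big\|\sum_i\nu_i\nabla l_i(\theta)\Big\|.
$$

**Proposition 3.** *Let the losses satisfy the smoothness and boundedness assumptions of Proposition 1. Suppose that $g_{i,t}\ne0$ for all $i,t$, so that Eq. (1) is defined. If $\eta_t>0$, $\sum_t\eta_t=\infty$, and $\sum_t\eta_t^2<\infty$, then $\omega(\theta_t)\to0$. Every accumulation point $\bar\theta$ satisfies $0\in\operatorname{conv}\{\nabla l_1(\bar\theta),\dots,\nabla l_K(\bar\theta)\}$.*

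*Proof.* Write $\omega_t=\omega(\theta_t)$, $s_t=\eta_t\|z_t\|$, $M_t=\sum_i\|g_{i,t}\|$, and $F=\sum_il_i$. The vector $z_t$ is a nonnegative combination of the $g_{i,t}$ with total weight at least $1/M_t$. Dividing by that weight gives
$$
\omega_t\le M_t\|z_t\|. \tag{8}
$$
The derivation of Eq. (3) did not involve $\beta$. Sum that inequality over $i$ and apply the mean value theorem to $F$:
$$
F(\theta_t)-F(\theta_{t+1})\ge\eta_t(M_t-KL\eta_t)h_t\ge\omega_ts_t-KL\eta_t^2.
$$
Hence $\sum_t\omega_ts_t<\infty$.

As a minimum of $L$-Lipschitz functions, $\omega$ is $L$-Lipschitz on the given neighborhood, a fact also recorded in [11]. Therefore
$$
\omega_t^2-\omega_{t+1}^2\le2\omega_t(\omega_t-\omega_{t+1})\le2L\omega_ts_t.
$$
Thus $\omega_t^2+2L\sum_{k<t}\omega_ks_k$ is nondecreasing, and $\omega_t$ has a limit in $[0,\infty]$.

Suppose that this limit is nonzero. Then $\sum_ts_t<\infty$, so $M_t\le M_0+KL\sum_ks_k$ is bounded. By Eq. (8), $\|z_t\|$ is eventually bounded away from zero. This makes $\eta_t=s_t/\|z_t\|$ summable, a contradiction. Hence $\omega_t\to0$, and continuity gives $\omega(\bar\theta)=0$ at every accumulation point. □
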